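\documentclass[conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\DTC}{\mathrm{DTC}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{The Price of Multi-User Privacy: How Well Joint Entropies
Approximate the Gray-Wyner Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A code for the $K$-user Gray-Wyner system pays two penalties: the total
information leaked to its decoders, and the excess of its sum rate over the
source entropy. For memoryless sources on finite alphabets, we study the least
weighted sum of the two, with weights indexed by $m\in(1,K)$. For two users, no
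function of the joint entropies approximates this price within any factor. For
every $K\geq3$, we show that the cut-set bound approximates it within a factor
$1+4(K-1)/(K-m)$ if $m\geq2$, and $1+6/(m-1)$ if $m\leq2$. The factor is thus at
most $9$ for $2\leq m\leq K/2$, whatever the number of users and the alphabets.
Examples show that no function of the joint entropies achieves a factor below
$\max\{K/(K-m),1/(m-1)\}$. For a fixed conditionally i.i.d.\ sequence of sources,
an integer $m\geq2$ and $K\to\infty$, the worst-case factor of the cut-set bound
is exactly $1/(1-(1-1/m)^{m-1})$. We also show that a common rate equal to the
dual total correlation always allows an excess rate of at most the same amount,
and that neither constant can be lowered uniformly in $K$.
\end{abstract}

\section{Introduction}

A database often serves many clients, each of whom is entitled to one field. A
statistics office, for instance, may owe each of $K$ regions its own employment
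figures. The figures share national trends, so it is economical to publish the
trends once and to send each region only the remainder. However, whatever is
published also tells each region something about the others. The office must
trade communication against privacy, and it would like to read the terms of this
trade from simple statistics of its data.

\bigskip

Tandon, Sankar and Poor \cite{TSP} modeled this problem by a $K$-user Gray-Wyner
system \cite{GW} with a constraint on the total equivocation. They expressed the
achievable region through an auxiliary random variable. Full privacy leads to the
$K$-variable G\'{a}cs-K\"{o}rner common information $C$ \cite{GK}, and the least
sum rate leads to Wyner's common information $B$ \cite{Wyner,LXC}. They related
these two extremes to the entropies of the source by
\begin{equation}
C\leq\min_{i\neq j}I(X_i;X_j)\leq\max_{i\neq j}I(X_i;X_j)\leq B.
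\label{chain}
\end{equation}
We ask how far bounds of this kind can be improved. How much of the tradeoff
between privacy and sum rate is determined by the joint entropies alone?

\bigskip

For two variables, pairs with the same entropies can have very different
Gray-Wyner regions \cite{GK,Muchnik,Chernov}; see \cite{MR} for recent work. For
three variables, Makarychev, Makarychev, Romashchenko and Vereshchagin
\cite{MMRV} and Romashchenko \cite{Rom} showed that mutual information can be
approximately extracted when all three conditional mutual informations are small.
This is the closest earlier result, and its method gives the case $K=3$ of
Theorem \ref{main} up to constants. For many variables, revealing a random subset
is known to reduce the dependence among the rest \cite{Montanari,RT}. Austin
\cite{Austin} used this to describe distributions with small dual total
correlation. Revealing sources is not suitable here, since it discloses their
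private parts.

\bigskip

We show that for every $K\geq3$ the joint entropies approximate each weighted sum
of total leakage and excess sum rate. We determine the best possible
approximation factor, up to an absolute constant, for all $K$ and all positive
weights. The factor is bounded over a wide range of weights, and it grows at a
definite rate as the weights approach those that define $C$ or $B$. To the best of
our knowledge, no earlier approximation of this tradeoff is uniform in both the
number of users and the alphabets. We find the exact constant for conditionally
i.i.d.\ sources in the limit of many users. For arbitrary sources the exact
constant remains open.

\bigskip

Section \ref{sec:model} gives the model. Section \ref{sec:main} states the
results and their consequences for common information. Section \ref{sec:ex}
constructs the examples that prove the lower bounds, and Section \ref{sec:end}
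concludes. The coding theorem is proved in the appendix.

\section{\label{sec:model}System Model}

All alphabets are finite and logarithms are to base two. Write
$X=(X_1,\ldots,X_K)$, $[j]=\{1,\ldots,j\}$ and $X_S=(X_k)_{k\in S}$. The total
correlation and the dual total correlation \cite{Han} are
\begin{align*}
\TC(X_S|V)&=\textstyle\sum_{k\in S}H(X_k|V)-H(X_S|V),\\
\DTC(X)&=\textstyle H(X)-\sum_{k}H(X_k|X_{[K]\setminus k}).
\end{align*}

An encoder observes $n$ independent copies of $X$. It sends a message $J_0$ of
rate $R_0$ to all decoders and a message $J_k$ of rate $R_k$ to decoder $k$, which
must recover $X_k^n$ with vanishing error probability. The total equivocation is
$\frac1n\sum_kH(X^n_{[K]\setminus k}|J_0,J_k)$. By \cite[Theorem 1]{TSP}, these
rates and a total equivocation $\Delta$ are achievable if and only if some random
variable $W$, jointly distributed with $X$, satisfies
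\begin{gather*}
R_0\geq I(X;W),\qquad R_k\geq H(X_k|W)\quad(k\in[K]),\\
\textstyle\Delta\leq\sum_kH(X|W,X_k).
\end{gather*}

Define the \emph{leakage} $L=\sum_kH(X|X_k)-\Delta$ and the \emph{excess rate}
$T=R_0+\sum_kR_k-H(X)$. For a given $W$, their least values are
\[
\textstyle L(W)=\sum_kI(X;W|X_k),\qquad T(W)=\TC(X|W).
\]
The quantity $C$ is the maximum of $I(X;W)$ subject to $L(W)=0$, and $B$ is its
minimum subject to $T(W)=0$.

\begin{definition}
For real $m\in(1,K)$, the \emph{price of privacy} is
\[
P(m)=\min_W\ \frac{K-m}{K-1}\cdot\frac{L(W)}{K}+\frac{m-1}{K-1}\,T(W).
\]
\end{definition}

\begin{remark}
As $m$ runs over $(1,K)$, the ratio of the two weights takes every positive
value. The achievable pairs $(L,T)$ form a convex set, so $P$ describes their
entire tradeoff. By Carath\'{e}odory's theorem, the minimum is attained by a $W$
whose number of values is bounded in terms of the alphabet of $X$.
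\end{remark}

Let $g(s)$ be the average of $H(X_S)$ over all $S\subseteq[K]$ of size $s$, and
extend $g$ to $[0,K]$ by linear interpolation. Put
\[
\gamma(m)=\frac{(K-m)g(1)+(m-1)g(K)}{K-1},
\]
and $G(m)=g(m)-\gamma(m)$. Thus $G$ is the height of $g$ above its chord over
$[1,K]$, and it depends only on the joint entropies. Write
\[
\textstyle R_0(W)=I(X;W),\qquad R(W)=\frac1K\sum_kH(X_k|W).
\]
Then $L/K=R_0+R-g(1)$ and $T=R_0+KR-g(K)$. Hence
\begin{equation}
P(m)=\min_W\,[R_0(W)+mR(W)]-\gamma(m).
\label{lagr}
\end{equation}

For $1\leq d<K$ let $a_d=2g(d)-g(d-1)-g(d+1)$, and let $a_K=g(K)-g(K-1)$. For
$d<K$, $a_d$ is the average of $I(X_i;X_j|X_S)$ over distinct $i,j\notin S$ and
$|S|=d-1$. So every $a_d$ is nonnegative, and $a_1$ is the average pairwise mutual
information. Summing the differences gives
\begin{gather}
g(m)=\sum_{d=1}^Ka_d\min(m,d),\quad G(m)=\sum_{d=2}^{K-1}a_d\Gamma_d(m),
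\label{green}\\
\Gamma_d(m)=\frac{(\min(m,d)-1)(K-\max(m,d))}{K-1}.\nonumber
\end{gather}

\section{\label{sec:main}Main Contributions}

\subsection{Approximating the Price of Privacy}

We begin with the standard cut-set bound.

\begin{proposition}
\label{cut}
Every source satisfies $P(m)\geq G(m)$.
\end{proposition}

\begin{IEEEproof}
For every $S$ and $W$ we have
$H(X_S)\leq I(X;W)+\sum_{k\in S}H(X_k|W)$. Averaging over sets of equal size and
interpolating gives $g(m)\leq R_0(W)+mR(W)$. Now use (\ref{lagr}).
\end{IEEEproof}

Our first result is a converse to this bound. Its proof is in the appendix.

\begin{theorem}
\label{main}
For every $K\geq3$ and every source,
\begin{align}
P(m)&\leq\Big(1+\frac{4(K-1)}{K-m}\Big)G(m),&&2\leq m<K,\label{up1}\\
P(m)&\leq\Big(1+\frac{6}{m-1}\Big)G(m),&&1<m\leq2.\label{up2}
\end{align}
In particular, $G(m)\leq P(m)\leq9G(m)$ for $2\leq m\leq K/2$.
\end{theorem}

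The second result, proved in Section \ref{sec:ex}, limits every bound that is
computed from entropies.

\begin{theorem}
\label{lower}
Fix $K$ and $m\in(1,K)$. Suppose that a function $F$ of the joint entropies
$(H(X_S))_{S\subseteq[K]}$ and a constant $\rho>0$ satisfy
$F\leq P(m)\leq\rho F$ for every source of $K$ variables. Then $K\geq3$ and
\[
\rho\geq\kappa:=\max\Big\{\frac{K}{K-m},\,\frac1{m-1}\Big\}.
\]
\end{theorem}

Together, the two theorems place the best possible factor between $\kappa$ and
$1+6\kappa$ for all $K\geq3$ and all $m\in(1,K)$.

\subsection{The Exact Constant for Conditionally I.I.D.\ Sources}

For an integer $m\geq2$, let
\[
c_m=\frac{1}{1-(1-1/m)^{m-1}}.
\]
This decreases from $c_2=2$ to $e/(e-1)$.

\begin{theorem}
\label{iid}
Let $m\geq2$ be an integer, and let $X_1,X_2,\ldots$ be i.i.d.\ given a
finite-valued $\Theta$. For every $K>m$, the source $(X_1,\ldots,X_K)$ satisfies
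\[
P(m)\leq c_mG(m)+\frac{m-1}{K-1}H(\Theta).
\]
There is such a sequence for which $G(m)$ has a positive limit and
$P(m)/G(m)\to c_m$ as $K\to\infty$.
\end{theorem}

\begin{IEEEproof}
Put $f(s)=I(\Theta;X_{[s]})$, $b_i=f(i+1)-f(i)$ and
$E=\frac{m-1}{K-1}(f(K)-f(1))$. Since $g(s)=sH(X_1|\Theta)+f(s)$, we have
\[
\gamma(m)=mH(X_1|\Theta)+f(1)+E,\quad G(m)=\sum_{i=1}^{m-1}b_i-E.
\]
For $t\geq1$, take $W=(X_{K+1},\ldots,X_{K+t})$. Then $R_0(W)\leq f(t)$ and
$R(W)=H(X_1|\Theta)+b_t$. By (\ref{lagr}),
\begin{equation}
P(m)\leq\sum_{i=1}^{t-1}b_i+mb_t-E.
\label{ski}
\end{equation}
Average (\ref{ski}) over $t\in[m-1]$ with the probabilities
$p_t=\frac{c_m}{m}(1-\frac1m)^{m-1-t}$. The coefficient of each $b_i$ with $i<m$
becomes $\sum_{t>i}p_t+mp_i=c_m$. Hence
\[
P(m)\leq c_mG(m)+(c_m-1)E.
\]
The bound follows because $c_m\leq2$ and $f(K)\leq H(\Theta)$. Example \ref{ex3}
gives the matching sequence.
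\end{IEEEproof}

\begin{remark}
Using fresh samples as the auxiliary variable gives a factor-two comparison
between $f$ and a rate-distortion function in the work of Jeon and Van Roy
\cite{JVR}. The probabilities $p_t$ come from the randomized ski-rental strategy
\cite{KMMO}.
\end{remark}

\subsection{Consequences for Common Information}

Let $\bar I=a_1$ be the average pairwise mutual information, and let
\[
\tau=\TC(X)-(K-1)\bar I=(K-1)G(2).
\]
This is the excess rate that full privacy would cost if $C$ were equal to
$\bar I$. In fact $C$ may vanish while $\bar I$ is large. The next result shows
that the common rate $\bar I$ can be used anyway, with leakage and excess rate of
order $\tau$.

\begin{corollary}
\label{stable}
Let $K\geq3$. Every $W$ satisfies $\frac{K-2}{K}L(W)+T(W)\geq\tau$, and some $W$
satisfies
\[
I(X;W)\geq\bar I,\qquad\tfrac{K-2}{K}L(W)+T(W)\leq7\tau.
\]
In particular, $C=B$ if and only if $\tau=0$.
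\end{corollary}

\begin{IEEEproof}
Take $m=2$ in Proposition \ref{cut} and in (\ref{up2}). The variable constructed
for (\ref{up2}) has $R_0(W)\geq a_1$ by (\ref{two}).

If $\tau=0$, this variable has $L=T=0$. Then $B\leq I(X;W)\leq C$, and $C=B$ by
(\ref{chain}). Conversely, let $C=B$ and let $W$ attain $B$. For $j\neq k$, data
processing and (\ref{chain}) give
\[
I(X;W|X_k)=B-I(X_k;W)\leq B-I(X_k;X_j)=0.
\]
Thus $L(W)=T(W)=0$, and so $\tau=0$.
\end{IEEEproof}

Proposition 4 of \cite{TSP} obtains $C=B$ from the assumption that $B$ equals
every pairwise mutual information. For $K\geq3$, Corollary \ref{stable} replaces
this assumption by a single linear equation in the entropies. It also makes the
conclusion stable, with a constant that does not grow with $K$.

At the other end of the tradeoff, the cut-set inequality at $m=K-1$ gives the
known bound $B\geq\DTC(X)$ \cite{LEG}, which sharpens the last inequality of
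(\ref{chain}). This common rate is always sufficient if a comparable excess rate
is allowed.

\begin{corollary}
\label{dtc}
For every $K\geq2$ and every source, some $W$ satisfies
\[
I(X;W)=\DTC(X),\qquad\TC(X|W)\leq\DTC(X).
\]
If constants $\alpha,\beta$ are such that every source, for every $K$, has a $W$
with $I(X;W)\leq\alpha\DTC(X)$ and $\TC(X|W)\leq\beta\DTC(X)$, then $\alpha\geq1$
and $\beta\geq1$.
\end{corollary}

\begin{IEEEproof}
Apply Lemma \ref{sweep} of the appendix with $\mu=K$. Then $n_d=d$ for all $d$,
$r_d=d$ for $d<K$, and $r_K=0$. Therefore $R_0(W)=g(K)-Ka_K=\DTC(X)$ and
$KR(W)\leq g(K)$. It follows that $T(W)\leq R_0(W)$.

For $K$ copies of one uniform bit, $\DTC(X)=1$ and $T(W)=(K-1)(1-I(X;W))$. So
$\alpha\geq1-\beta/(K-1)$ for all $K$. For the pair in Example \ref{ex1},
(\ref{hyper}) gives $T(W)\geq\DTC(X)-\varrho I(X;W)$. So
$\beta\geq1-\varrho\alpha$ for all $\varrho\in(0,1)$.
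\end{IEEEproof}

\section{\label{sec:ex}Comparison and Examples}

Corollary \ref{dtc} bounds the relaxed Wyner common information of \cite{GS}. It
may also be compared with Austin's Theorem A \cite{Austin}. That theorem assumes
$\DTC(X)\leq\delta^3K$. It provides a $W$ with $I(X;W)\leq\DTC(X)$ such that the
laws of $X$ given $W$ are, on average, within $2\delta$ of product measures in
the transportation distance for the normalized Hamming metric. By Marton's
inequality \cite{Marton}, this average distance is at most $\sqrt{\TC(X|W)/K}$.
For finite alphabets of any size, Corollary \ref{dtc} therefore gives the same
conclusion from $\DTC(X)\leq\delta^2K$.

We now turn to the lower bounds. The next proposition shows that any gap between
$P$ and $G$ is invisible to the joint entropies.

\begin{proposition}
\label{twins}
For every source $X$ there are sources $Y$ and $Z$ of $K$ variables such that
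$H(Y_S)=H(Z_S)$ for all $S$ and, for all $m$,
\[
P_Y(m)\geq P_X(m),\qquad P_Z(m)=G_X(m).
\]
\end{proposition}

\begin{IEEEproof}
Let $\sigma$ be a uniform permutation of $[K]$, independent of $X$, and put
$Y_k=(\sigma,X_{\sigma(k)})$. Then $H(Y_S)=\log K!+g(|S|)$ for nonempty $S$. For
any $W$,
\begin{align*}
I(Y;W|Y_k)&=I(Y;W|Y_k,\sigma),\\
\TC(Y|W)&=(K-1)H(\sigma|W)+\TC(Y|W,\sigma).
\end{align*}
Given $\sigma$, the source $Y$ is a relabeling of $X$. Hence $P_Y\geq P_X$.

Take a large prime $q\geq K$. Let $D=d$ with probability $a_d/\log q$ for
$d\in[K]$, and let $D=0$ otherwise. For large $q$ this is a probability
distribution and $H(D)\leq\log K!$. Given $D=d$, let $V$ be a uniform codeword of
a Reed-Solomon code over $\mathbb F_q$ of length $K$ and dimension $d$. Let $U$ be
independent of $(D,V)$ with $H(U)=\log K!-H(D)$, and put $Z_k=(D,U,V_k)$. By
(\ref{green}), $H(Z_S)=\log K!+g(|S|)$ for nonempty $S$. In particular $G_Z=G_X$.

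Let $W$ contain $(D,U)$, and also $V$ whenever $D\leq m$. Then
\[
\textstyle R_0(W)+mR(W)=\log K!+\sum_da_d\min(d,m),
\]
which meets the cut-set bound for $Z$.
\end{IEEEproof}

\begin{example}[One weakly correlated pair]
\label{ex1}
Let $X_1,X_2$ be uniform on $\{\pm1\}$ with $\Ex X_1X_2=\varrho\in(0,1)$, and let
the other sources be constant. The two-function hypercontractive inequality
\cite{OD} states that
\[
\Ex\,\phi(X_1)\psi(X_2)\leq\|\phi\|_{1+\varrho}\|\psi\|_{1+\varrho}.
\]
Let $Q$ be a law on $\{\pm1\}^2$, and let $\phi^{1+\varrho}$ and
$\psi^{1+\varrho}$ be the densities of its marginals with respect to the uniform
law. The variational formula for divergence gives
\begin{align*}
D(Q\|p_X)&\geq\Ex_Q\log(\phi\psi)-\log\Ex\,\phi\psi\\
&\geq\frac{D(Q_1\|p_{X_1})+D(Q_2\|p_{X_2})}{1+\varrho}.
\end{align*}
Averaging over $Q=p_{X|W=w}$ yields
\begin{equation}
I(X_1;W)+I(X_2;W)\leq(1+\varrho)I(X;W).
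\label{hyper}
\end{equation}
Choose $\varrho$ with $(1+\varrho)m\leq K$. Then $R_0(W)+mR(W)\geq mg(1)$ for
every $W$, so a constant $W$ is optimal. With $I=I(X_1;X_2)>0$, this gives
\[
P(m)=\frac{m-1}{K-1}\,I.
\]
At integers $s$ we have $G(s)=\frac{(s-1)(K-s)}{K(K-1)}I$. This expression is
concave in $s$, so it bounds $G$ from above between the integers. Hence
$P(m)\geq\frac{K}{K-m}G(m)$, and $G(m)>0$ if $K\geq3$. If $K=2$, then $G(m)=0$
while $P(m)>0$.
\end{example}

The other two examples use the following \emph{erasure source}. Let $\Theta$ be a
uniform bit. Independently for each $k$, let $X_k$ be an erasure symbol
$\mathsf e$ with probability $\epsilon$, and let $X_k=\Theta$ otherwise. With $h$
the binary entropy function, $g(s)=sh(\epsilon)+1-\epsilon^s$ at integers $s$.

\begin{example}[Rare erasures]
\label{ex2}
Fix $K\geq3$ and $1<m\leq2$, and let $\epsilon\to0$. Then
\[
G(m)=(m-1)G(2)=(1+o(1))\frac{(m-1)(K-2)}{K-1}\,\epsilon.
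\]
We claim that $\liminf P(m)/\epsilon\geq(K-m)/(K-1)$. This implies
$\liminf P(m)/G(m)\geq1/(m-1)$.

It suffices to consider a sequence of values of $\epsilon$ along which
$P(m)=O(\epsilon)$. Choose optimal channels $q_\epsilon(w|x)$ on a fixed finite
alphabet, and pass to a subsequence on which $q_\epsilon\to q$. Both weights in
$P(m)$ are positive, so $T=O(\epsilon)$ and $L=O(\epsilon)$. Let $x^\theta$ be the
word with all entries $\theta$, and let $x^{\theta,j}$ be the same word with entry
$j$ erased.

In the limit all sources equal $\Theta$, and continuity gives
$(K-1)H(\Theta|W)=T=0$. Thus $q(\cdot|x^0)$ and $q(\cdot|x^1)$ have disjoint
supports. For $k\neq j$,
\[
I(X;W|X_k)\geq p(x^{\theta,j})\,
D\big(q_\epsilon(\cdot|x^{\theta,j})\,\big\|\,p_{W|X_k=\theta}\big).
\]
Here $p(x^{\theta,j})\sim\epsilon/2$ and $p_{W|X_k=\theta}\to q(\cdot|x^\theta)$.
Since $L=O(\epsilon)$, lower semicontinuity shows that
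$D(q(\cdot|x^{\theta,j})\|q(\cdot|x^\theta))$ is finite. So $q(\cdot|x^{0,j})$ and
$q(\cdot|x^{1,j})$ also have disjoint supports.

Given $X_j=\mathsf e$, the law of $X$ tends to the uniform law on
$\{x^{0,j},x^{1,j}\}$. Therefore
\[
I(X;W|X_j)\geq\epsilon\,I(X;W|X_j=\mathsf e)=(1-o(1))\epsilon.
\]
This holds for every $j$, so $L/K\geq(1-o(1))\epsilon$, which proves the claim.
\end{example}

\begin{IEEEproof}[Proof of Theorem \ref{lower}]
The function $F$ takes the same value on the sources $Y$ and $Z$ of Proposition
\ref{twins}. Hence every source $X$ satisfies
\[
P_X(m)\leq P_Y(m)\leq\rho F\leq\rho P_Z(m)=\rho G_X(m).
\]
Example \ref{ex1} rules out $K=2$ and gives $\rho\geq K/(K-m)$. Example \ref{ex2}
gives $\rho\geq1/(m-1)$ for $m\leq2$. For $m>2$ the first bound is the larger one.
\end{IEEEproof}

\begin{example}[Frequent erasures]
\label{ex3}
Fix an integer $m\geq2$, take $\epsilon=1-1/m$, and let $K\to\infty$. Let $N_k$
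indicate that $X_k$ is not erased, and put $N=(N_1,\ldots,N_K)$ and
$|N|=\sum_kN_k$. For any $W$,
\begin{align*}
R_0(W)+mR(W)&\geq I(N;W)+\tfrac mK\textstyle\sum_kH(N_k|W)\\
&\quad+I(X;W|N)+\tfrac mK\textstyle\sum_kH(X_k|W,N).
\end{align*}
The $N_k$ are independent and $m\leq K$, so the first two terms add up to at least
$mh(\epsilon)$. Condition on a nonzero value of $N$, and let $u\in[0,1]$ be the
entropy of $\Theta$ given $W$ and this value. The last two terms then contribute
\[
1-u+\frac{m|N|}{K}u\geq\min\Big(1,\frac{m|N|}{K}\Big).
\]
The right side has expectation tending to $1$, by the law of large numbers. Since
$\gamma(m)\to mh(\epsilon)+1-\epsilon$, we obtain $\liminf P(m)\geq\epsilon$.
Also $G(m)\to\epsilon-\epsilon^m>0$. Thus
\[
\liminf\frac{P(m)}{G(m)}\geq\frac1{1-\epsilon^{m-1}}=c_m.
\]
With the upper bound already proved, this completes the proof of Theorem
\ref{iid}.
\end{example}

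\section{\label{sec:end}Concluding Remarks}

With three or more users, the joint entropies approximate every positively
weighted sum of total leakage and excess sum rate, and the cut-set bound achieves
the best possible factor up to an absolute constant. The results concern these two
totals, and not separate constraints on each user. We have not found the exact
worst-case ratio $P(m)/G(m)$ over arbitrary sources. For a fixed integer $m\geq2$
and $K\to\infty$, its limit points lie between $c_m$ and $5$.

\section{Appendix: Proof of Theorem \ref{main}}

We build $W$ from conditionally resampled copies of some of the sources. Each step
is the copy operation of Zhang and Yeung \cite{ZY}. A copy forgets the private
part of a source, but it retains any parity constraint that ties this source to
the sources it is conditioned on. We limit the cost of such constraints by
conditioning on fewer users at each step.

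\emph{Construction:} Fix a real $\mu\in(1,K]$ and put $t=\lceil\mu\rceil-1$. Let
\[
n_j=\lfloor jK/\mu\rfloor\quad(0\leq j\leq t),\qquad n_j=K\quad(j>t),
\]
and let $S_j=\{n_j+1,\ldots,K\}$. The sets $S_j$ decrease. For $1\leq j\leq t$ we
have $j\leq n_j<K$, so $S_j$ is nonempty and disjoint from $[j]$.

Relabel the users in a uniformly random order, independent of $X$. For
$j=1,\ldots,t$, use fresh randomness to draw
\[
W_j\sim p_{X_j|X_{[j-1]},X_{S_j}}(\,\cdot\,|W_{[j-1]},X_{S_j}).
\]
For each fixed order, induction on $j$ shows that this is well defined and that
\begin{equation}
(W_{[j]},X_{S_j})\ \text{has the same law as}\ (X_{[j]},X_{S_j}).
\label{law}
\end{equation}
Indeed, (\ref{law}) for $j-1$ can be restricted to $S_j\subseteq S_{j-1}$, and
$W_j$ is then drawn from the correct conditional law. For $\mu=K$, the procedure
is a sweep of the Gibbs sampler.

Let $W$ consist of the order and $W_{[t]}$. Then $R_0(W)$ and $R(W)$ are averages,
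over the order, of their values for a fixed order. We write $\Ex$ for this
average. By (\ref{green}), for disjoint sets of labels $\{i\}$, $A$ and $S$,
\begin{equation}
\Ex H(X_i|X_A)=\!\sum_{d>|A|}\!a_d,\quad
\Ex I(X_i;X_S|X_A)=\!\!\sum_{d=|A|+1}^{|A|+|S|}\!\!a_d.
\label{avg}
\end{equation}

\begin{lemma}
\label{sweep}
Let $r_d$ be the number of $j\in[\min(d,t)]$ with $j(K-\mu)<\mu(K-d)$. Then
\[
R_0(W)=\sum_{d=1}^Kr_da_d,\qquad KR(W)\leq\sum_{d=1}^Kn_da_d.
\]
\end{lemma}

\begin{IEEEproof}
Fix the order. Given $W_{[j-1]}$, the variable $W_j$ depends on $X$ only through
$X_{S_j}$. The chain rule and (\ref{law}) give
\begin{align*}
I(X;W_{[t]})&=\textstyle\sum_{j=1}^tI(X_{S_j};W_j|W_{[j-1]})\\
&=\textstyle\sum_{j=1}^tI(X_{S_j};X_j|X_{[j-1]}).
\end{align*}
By (\ref{avg}), term $j$ averages to the sum of $a_d$ over
$j\leq d\leq j-1+K-n_j$. Since $n_j-j=\lfloor j(K-\mu)/\mu\rfloor$, the upper
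limit is equivalent to $j(K-\mu)<\mu(K-d)$. This proves the first identity.

Next let $n_i<k\leq n_{i+1}$, where $0\leq i\leq t$. Then $k\in S_i$, and
(\ref{law}) gives
\begin{equation}
\Ex H(X_k|W_{[t]})\leq\Ex H(X_k|X_{[i]})=\textstyle\sum_{d>i}a_d.
\label{user}
\end{equation}
Exactly $n_d$ users have $i<d$. Summing over $k$ proves the inequality.
\end{IEEEproof}

\emph{The omitted users:} For $k\leq n_1$, the bound (\ref{user}) gives no credit
for $W$. This loses a multiple of $a_1$, which is not controlled by $G$. We
recover it by an inequality of the kind used in \cite{MMRV}. This is the step that
needs three users.

\begin{lemma}
\label{test}
If $s=K-n_1\geq2$, then
\[
KR(W)\leq\sum_{d=2}^Kn_da_d+n_1\sum_{d=2}^s\delta_da_d,\quad
\delta_d=\frac{s-d+2}{s-1}.
\]
\end{lemma}

\begin{IEEEproof}
Fix the order and a user $k\leq n_1$. Put $S=S_1$ and
\begin{gather*}
u=I(X_S;W_1),\qquad w=I(X_k;W_1),\\
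\textstyle v=\frac1s\sum_{j\in S}I(X_j;W_1).
\end{gather*}
Since $W_1-X_S-X_k$ is a Markov chain, $I(X_S;W_1|X_k)=u-w$. Therefore
\begin{align*}
s(v-w)&\leq\textstyle\sum_{j\in S}I(X_j;W_1|X_k)\\
&=u-w+\TC(X_S|X_k)-\TC(X_S|X_k,W_1)\\
&\leq u-w+\TC(X_S|X_k).
\end{align*}
Equivalently,
\[
(s-1)(v-w)\leq u-v+\TC(X_S|X_k).
\]
By (\ref{law}) and (\ref{avg}), $\Ex v=a_1$ and $\Ex(u-v)=\sum_{d=2}^sa_d$. The
chain rule and (\ref{avg}) give
\[
\Ex\,\TC(X_S|X_k)=\sum_{i=1}^{s-1}\sum_{d=2}^{i+1}a_d
=\sum_{d=2}^s(s-d+1)a_d.
\]
Hence $\Ex w\geq a_1-\sum_{d=2}^s\delta_da_d$. It follows that
\[
\Ex H(X_k|W_{[t]})\leq g(1)-\Ex w\leq\sum_{d=2}^Ka_d+\sum_{d=2}^s\delta_da_d.
\]
Use this bound in place of (\ref{user}) for each of the $n_1$ users $k\leq n_1$.
\end{IEEEproof}

Below we take $\mu\geq2$. Since $K\geq3$, this ensures $2\leq s\leq K-1$. We set
$\delta_d=0$ for $d>s$, and note that $\delta_d\leq2$ for all $d\geq2$.

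\emph{The range $2\leq m<K$:} Take $\mu=m$. Then $r_1=1$, $r_K=0$ and
$mn_d/K\leq\min(m,d)$ for all $d$. Lemmas \ref{sweep} and \ref{test} and
(\ref{green}) give
\[
R_0(W)+mR(W)\leq g(m)+\sum_{d=2}^{K-1}(r_d+\delta_d)a_d.
\]
By (\ref{lagr}) and (\ref{green}), the bound (\ref{up1}) follows once we show
\begin{equation}
r_d+\delta_d\leq\frac{4(K-1)}{K-m}\,\Gamma_d(m),\qquad2\leq d\leq K-1.
\label{coef}
\end{equation}
If $d\leq m$, then $r_d+\delta_d\leq d+2\leq4(d-1)$, which is (\ref{coef}). If
$d>m$, then $d\geq3$, and
\[
r_d\leq\frac{m(K-d)}{K-m},\qquad
\delta_d\leq1-\frac{d-3}{K-2}\leq\frac{2(K-d)}{K-m}.
\]
Since $m+2\leq4(m-1)$, these two bounds also give (\ref{coef}).

\emph{The range $1<m\leq2$:} Take $\mu=2$, so that $t=1$, $n_1=\lfloor K/2\rfloor$
and $s=\lceil K/2\rceil$. The two lemmas give
\begin{equation}
R_0(W)=\sum_{d=1}^sa_d,\quad
R(W)\leq\sum_{d=2}^Ka_d+\frac12\sum_{d=2}^s\delta_da_d.
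\label{two}
\end{equation}
In this range $g(m)=a_1+m\sum_{d\geq2}a_d$. Hence
\[
R_0(W)+mR(W)\leq g(m)+3\sum_{d=2}^sa_d.
\]
For $2\leq d\leq s$ we have $K-d\geq(K-1)/2$, and so $\Gamma_d(m)\geq(m-1)/2$. The
last term above is therefore at most $6G(m)/(m-1)$. By (\ref{lagr}), this proves
(\ref{up2}) and completes the proof of Theorem \ref{main}.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{TSP} R. Tandon, L. Sankar, and H. V. Poor, ``Multi-user privacy: The
Gray-Wyner system and generalized common information,'' arXiv:1106.2050, 2011.

\bibitem{GW} R. M. Gray and A. D. Wyner, ``Source coding for a simple network,''
\emph{Bell Syst. Tech. J.}, vol. 53, 1974.

\bibitem{GK} P. G\'{a}cs and J. K\"{o}rner, ``Common information is far less than
mutual information,'' \emph{Probl. Control Inf. Theory}, vol. 2, 1973.

\bibitem{Wyner} A. D. Wyner, ``The common information of two dependent random
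variables,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, 1975.

\bibitem{LXC} W. Liu, G. Xu, and B. Chen, ``The common information of $N$
dependent random variables,'' in \emph{Proc. Allerton Conf.}, 2010.

\bibitem{Muchnik} An. A. Muchnik, ``On common information,'' \emph{Theoret.
Comput. Sci.}, vol. 207, 1998.

\bibitem{Chernov} A. Chernov, An. Muchnik, A. Romashchenko, A. Shen, and N.
Vereshchagin, ``Upper semi-lattice of binary strings with the relation `$x$ is
simple conditional to $y$','' \emph{Theoret. Comput. Sci.}, vol. 271, 2002.

\bibitem{MR} R. Matveev and A. Romashchenko, ``Beyond mutual information:
Extension profiles and shape functions of random variable pairs,''
arXiv:2606.23849, 2026.

\bibitem{MMRV} K. Makarychev, Yu. Makarychev, A. Romashchenko, and N.
Vereshchagin, ``A new class of non-Shannon-type inequalities for entropies,''
\emph{Commun. Inf. Syst.}, vol. 2, 2002.

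\bibitem{Rom} A. Romashchenko, ``Extracting the mutual information for a triple of
binary strings,'' in \emph{Proc. IEEE Conf. Computational Complexity}, 2003.

\bibitem{Montanari} A. Montanari, ``Estimating random variables from random sparse
observations,'' \emph{Eur. Trans. Telecommun.}, vol. 19, 2008.

\bibitem{RT} P. Raghavendra and N. Tan, ``Approximating CSPs with global
cardinality constraints using SDP hierarchies,'' in \emph{Proc. SODA}, 2012.

\bibitem{Austin} T. Austin, ``Multi-variate correlation and mixtures of product
measures,'' \emph{Kybernetika}, vol. 56, 2020; arXiv:1809.10272.

\bibitem{Han} T. S. Han, ``Nonnegative entropy measures of multivariate symmetric
correlations,'' \emph{Inf. Control}, vol. 36, 1978.

\bibitem{JVR} H. J. Jeon and B. Van Roy, ``An information-theoretic framework for
deep learning,'' in \emph{Proc. NeurIPS}, 2022.

\bibitem{KMMO} A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki,
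``Competitive randomized algorithms for nonuniform problems,''
\emph{Algorithmica}, vol. 11, 1994.

\bibitem{LEG} C. T. Li and A. El Gamal, ``Distributed simulation of continuous
random variables,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.

\bibitem{GS} M. Gastpar and E. Sula, ``Common information components analysis,''
arXiv:2002.00779, 2020.

\bibitem{Marton} K. Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE
Trans. Inf. Theory}, vol. 32, 1986.

\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge Univ.
Press, 2014, Chapters 9 and 10.

\bibitem{ZY} Z. Zhang and R. W. Yeung, ``On characterization of entropy function
via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.

\end{thebibliography}

\end{document}
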